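# AN ALGORITHM FOR GENERATING LEAST COST SEQUENCES OF AT LEAST QUASIPOLYNOMIAL LENGTH IN EXPECTED LINEAR TIME, WITH EXTENSIONS TO SHORTER SEQUENCES AND TO THE GROUP PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 1966 Glover proposed solving integer programs by generating nonnegative integer vectors in order of cost until a feasible one appears. With a heap, his rule spends $O(\log n)$ time on each term, where $n$ is the number of variables.

We show that this overhead can be removed from long sequences, for positive real costs that may only be added, subtracted and compared. A randomized algorithm, which is always correct, produces the first $K$ terms in implicit form in expected time $O(K\log\log n+n^C)$, where $C$ is an absolute constant. When $K\ge 2^{(\log n)^C}$, its expected time is $O(K)$, which is optimal.

The same bounds hold for separable nonlinear costs given by tables, with the total table size in place of $n$. Under a constraint over a group of order $D$, the two bounds gain $K\log D$ and $K\log D/\log\log K$ respectively, and $nD$ replaces $n$ in the additive term and the threshold.

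## 1. Introduction

Consider the problem

(1) Minimize $f(x)=\sum_{j=1}^n f_j(x_j)$ subject to $\sum_j A_j(x_j)=A_0$ and $x_j\in\{0,1,\dots,B_j\}$.

Each $f_j$ is a table of real numbers, and each $A_j$ is a table of elements of an abelian group of order $D$. The total table size is $s=\sum_j(B_j+1)\ge4$. The linear problem without upper bounds is Gomory's group problem [10]:

(2) Minimize $cx$ subject to $\sum_j A_jx_j=A_0$, $x\ge0$ and integer, where $c>0$.

The *least cost sequence* of either problem lists its feasible vectors by increasing cost, with the lexicographically larger vector first in a tie. For (2) with $D=1$ there is no congruence, and this is the parent sequence $S$ of Glover [9]. An optimal solution under any further constraints is obtained by taking the first term that satisfies them. We ask how quickly the sequence can be produced.

Our machine has the usual arithmetic and bitwise operations on words of $\Theta(\log(KsD))$ bits, and a source of random words. It also has registers for real numbers, including the constant 1. These can be added, subtracted and compared at unit cost, but cannot be multiplied or rounded. The group is given by its addition table. As in [5], each term is delivered as a record of constant size, from which the vector can be recovered by following pointers. Logarithms are to base 2.

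**Theorem.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given an instance of (1) with at least $K$ feasible vectors, the algorithm always outputs the first $K$ terms of its least cost sequence. Its expected time is*

$$O\big(K(\log\log s+\log D)+(sD)^C\big).$$

*If $K\ge2^{(\log sD)^C}$, its expected time is*

$$O\big(K(1+\log D/\log\log K)\big).$$

*In that range the time is $O(K)$ when $D=1$, and also when $D$ is bounded by a fixed power of $\log K$.*

**Corollary.** *The same statements hold for (2), with $n\ge4$ in place of $s$ and a larger constant $C$.*

## 2. The Least Cost Rule and the Cost of Ordering

Glover's rule keeps one candidate for each variable and takes the cheapest. With a heap it needs $O(\log n)$ time per term. Orlin, Madduri, Subramani and Williamson [17] use the same device for shortest paths with few distinct arc lengths.

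Eppstein [5], using Frederickson's heap selection [7], finds the $K$ best solutions of a dynamic program in constant time each, but *unordered*. Sorting them costs $O(\log K)$ each. Applying Glover's device to Eppstein's graph gives $O(\log sD)$ each for (1). We know of no better general bound.

Linear time is known in special cases. The complete list of $2^n$ subset sums can be produced by repeated merging [12]. For the $m^2$ sums of two lists of length $m$, Fredman [8] showed that $O(m^2)$ comparisons suffice. Kane, Lovett and Moran [13] obtained much shallower decision trees, for these sums and for subset sums, by allowing more general tests. These two results count only comparisons. Recently the running time for two lists was reduced to $o(m^2\log m)$ [18], and then to expected $O(m^2)$ [19].

The last result does not apply directly to a least cost sequence. For example, the sums of five lists of length $m$ form an $m^2$ by $m^3$ table. Cutting this table into squares leaves $m$ sorted lists, and merging them by comparisons restores the logarithm. Conversely, our theorem does not imply the result of [19], since it improves on earlier bounds only when $K$ exceeds a large power of $s$.

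Our approach first replaces the costs by long integers, following Frank and Tardos [6]. (Long integers also stand in for real inputs in [19].) The difficulty is then to find the digit at which a solution parts from its neighbors in cost. Binary search over the digits would again take $\log s$ steps. We split each solution into two halves and prove that, with few exceptions, this digit belongs to a short list attached to a half of one of the two solutions being compared (Proposition 3). The lists are learned from failed searches.

Several tools are borrowed. Fingerprints are due to Karp and Rabin [14]. The index in Section 3 adapts the dyadic blocks of Mortensen, Pagh and Pătraşcu [16]. The packing of many tests into a word follows [1], [3] and [4]. Proposition 3 uses Hoeffding's decomposition [11], and its passage to sums of many terms was suggested by Kikuchi graph arguments for locally decodable codes, as in [2].

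## 3. The Algorithm

Put $w=\log K$ and $h=\lceil\log(sDw^2)\rceil$. In Sections 3–5 we assume that $K$ exceeds a sufficiently large fixed power of $sD$. In particular $K$ is large, $w\ge12000h$, and each fixed polynomial in $sD$ that occurs is at most $K^{1/100}$.

The method has integer parameters $H$ and $r$, with $2400h\le H\le w/5$ and $r\ge6$, and it makes a number of independent *trials*. The *basic method* takes $H=2400h$, $r=6$, and $\lceil\log w\rceil$ trials.

**Integer costs.** By Remark 1 below, we may replace the table entries by integers of $O(s^3)$ bits without changing any comparison of costs. Multiply these integers by $s^n$, subtract $ts^{n-j}$ from $f_j(t)$, and shift each table so that its least entry is zero. All vectors now have distinct costs, and cost order is the required order. We keep each entry both as an array of digits and in a real register. The registers serve only to form and compare costs.

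**The unordered list.** In an acyclic graph with $m$ arcs, Eppstein's algorithm [5] finds the $K$ shortest paths between two nodes, unordered, in time $O(m\log m+K)$. Within the same time it gives the sum of any other arc weight along each path. The feasible vectors of (1) are the paths of a layered graph with at most $sD$ arcs. We thus obtain the set $F$ of the first $K$ terms in time $O(K)$.

Give each table entry a random label of $\lceil3w\rceil$ bits, and label a vector by the sum of the labels of its entries. Redraw until the members of $F$ have distinct labels. By hashing, we can then identify a member of $F$ from two complementary parts of it in constant expected time.

**Splits.** For $0<p\le1/2$, a *$p$-split* places each variable in a set $J$ independently with probability $p$. For each group element $g$:

- Rank by cost the assignments to $J$ having group sum $g$. Those of rank at most $K^{5p/4}$ are *rows*.
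- Rank by cost the assignments to the other variables having group sum $A_0-g$. Those of rank at most $K^{1-3p/4}$ are *columns*.

A *cell* is a row and a column, belonging to the same $g$, that together form a member of $F$. For fixed $g$ the cells form a staircase: replacing the row or column of a cell by a cheaper one gives another cell. A *line* is a row or a column.

**Strings.** Let $\beta=2^{8H}$. Let $L$ be the least power of two such that every vector costs less than $\beta^{L-1}$. Then $L=O(s^3)$ and $L\le2^H$. Choose a uniform integer $\xi\in[0,\beta^{L-1})$ and a uniform prime $P\in[\beta,2\beta]$.

The *string* of a cell $u$ is the $L$-digit expansion of $f(u)+\xi$ in base $\beta$. The *depth* of a prefix is its length, and its *fingerprint* is its value modulo $P$. Write $\ell(u,u')$ for the length of the longest common prefix of two strings.

For each row, store the digits and prefix fingerprints of its cost. For each column, do the same for its cost plus $\xi$. A prefix of a cell is the sum of two stored prefixes and a carry. We take the carry to be 1 exactly when the next digits of the row and the column add up to at least $\beta$. Apart from the accidents treated in Remark 2, this gives any digit or prefix fingerprint of a cell in constant time.

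**The index of a sample.** Let $R$ be a nonempty set of strings, and call their prefixes *nodes*. A node is *branching* if it is empty or if at least two nodes extend it by one digit.

Consider the dyadic intervals $I=[i,j)$ in $[0,L)$, which form a binary tree. A pair $(I,y)$, where $y$ is a node of depth $i$, is *marked* if some branching node equal to or extending $y$ has its depth in $I$.

For each marked pair, the *index* records $y$ and all nodes extending $y$ at depth $j$. If $|I|>1$, it also records those at depth $(i+j)/2$. A record is keyed by $I$, the depth and the fingerprint. It holds the first and last strings of $R$ that have this prefix.

For $u\notin R$, call $I$ *open for $u$* if the prefix of $u$ of depth $i$ is recorded under $I$ and its prefix of depth $j$ is not. This can be tested with two lookups. We shall see that the open intervals form a path descending from $[0,L)$. Its last member is denoted $I(u)$, and it determines the position of $u$ in $R$.

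**Lists.** Each line $v$ carries a set $Q(v)$ of depths. Let $T(v)$ be the tree consisting of $[0,L)$ and all dyadic intervals that meet $Q(v)$. Put

$$\tau_v=\Delta_v/(D^2w^7)+K^{1/4},$$

where $\Delta_v$ is the number of cells in $v$.

A trial consists of the following instructions.

1. Draw a *wide* split with $p=1/2$ and a *narrow* split with $p=H/(4w)$. The trial takes the members of $F$ that are cells of both and were not taken earlier.

2. Select every $2^{H/2}$th cell in each row of the narrow split. Sort the selected cells, and merge that list with each row. This divides the members taken into consecutive cost ranges. Join neighboring ranges into *buckets* of between $2^H$ and $2^{H+1}$ members. Sort a final smaller remainder by comparisons.

3. From here on, lines and cells refer to the wide split. Choose $\xi$ and $P$, prepare the lines, and set every $Q(v)=\emptyset$. Carry out instructions 4–7 for each bucket in turn.

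4. Form $R$ from one fixed member of the bucket and from each other member independently with probability $H^{-2}$. Sort $R$ and build its index.

5. For each cell $u=(a,b)$ of the bucket outside $R$, find the smallest open interval $I$ in $T(a)\cup T(b)$. If $I$ has no open half, then $I(u)=I$. Otherwise let $I'$ be its open half. The *key* of $u$ is then $I'$ together with the prefix of $u$ at the start of $I'$.
   - If no earlier cell of this bucket had that key, find $I(u)$ by descending from $I'$.
   - Otherwise let $u'$ be the latest such cell, and test whether $I(u)=I(u')$. If not, find $I(u)$ by descending, compute $\ell(u,u')$ by binary search, and record a *conflict* between $u$ and $u'$.

6. Use $I(u)$ to place each cell in its *gap* among the members of $R$. Sort each gap by comparisons. Check the resulting order of the bucket by comparisons. If the check fails, or if an earlier step met an inconsistency, sort the bucket by comparisons.

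7. A new conflict becomes *pending* at the lines of its two cells. Each line $v$ with at least $\tau_v$ pending conflicts draws one of them uniformly, adds its value $\ell(u,u')$ to $Q(v)$, and clears its own pending conflicts.

After the trials, sort by comparisons the members of $F$ that were never taken. Merge them with the sorted outputs of the trials.

The check in instruction 6 makes the output correct for all random choices. It remains to bound the time.

## 4. Justification of the Algorithm: Propositions and Proofs

We first verify that the construction of Frank and Tardos [6] runs on our machine.

**Remark 1.** *Given $c\in\mathbb R^s$, one can compute in time polynomial in $s$ an integer vector $c'$ with entries of $O(s^3)$ bits, such that $bc$ and $bc'$ have the same sign for all $b\in\{-1,0,1\}^s$.*

*Proof.* For a rational vector $\alpha$, the algorithm of [15] finds in polynomial time an integer vector $y$ and an integer $1\le q\le q_0=2^{s^2}(4s)^s$ with $\|q\alpha-y\|_\infty\le1/(4s)$.

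While $c\ne0$, put $\mu=\|c\|_\infty$. Apply that algorithm to an $\alpha$ within $1/(4sq_0)$ of $c/\mu$ in each coordinate, obtained by binary long division. Then $\|qc/\mu-y\|_\infty\le1/(2s)$. Hence $bc$ has the sign of $by$ if $by\ne0$, and otherwise has the sign of $b(qc-\mu y)$.

Replace $c$ by $qc-\mu y$, computed by doubling and adding. Coordinates that were $0$ or $\pm\mu$ become zero, so there are at most $s$ rounds. Take for $c'$ the vector whose successive digits, in base $4sq_0$, are the vectors $y$. ∎

**Proposition 1.** *There is a set of at most $K/w^2$ exceptional members of $F$ with the following property. For each $p$-split, the members of $F$ can be classed as balanced or unbalanced so that:*

*(i) each nonexceptional member is unbalanced with probability at most $2\exp(-pw/(192h))$;*

*(ii) at most $2DK^{1-p/8}$ balanced members fail to be cells.*

*Proof.* For $x\in F$, let $q_j(x)$ be the probability that a uniform member of $F$ has $j$th component $x_j$, given that its earlier components agree with $x$. Then $\prod_jq_j(x)=1/K$.

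Call $x$ exceptional if some $q_j(x)<2^{-h}$. For each variable and each of its values, the probability of taking that value when its conditional probability is below $2^{-h}$ is at most $2^{-h}$. The exceptional fraction is therefore at most $s2^{-h}\le w^{-2}$.

Call $x$ balanced if

$$K^{-9p/8}\le\prod_{j\in J}q_j(x)\le K^{-7p/8}.$$

For nonexceptional $x$, the quantity $\sum_{j\in J}\log(1/q_j(x))$ is a sum of independent terms in $[0,h]$ and has mean $pw$. Chernoff's inequality, with relative deviation $1/8$, gives (i).

Fix an assignment $a$ to $J$. Summing over the free components from last to first shows that

$$\sum_{x\in F,\ x_J=a}\ \prod_{j\notin J}q_j(x)\le1.$$

A balanced $x$ contributes at least $K^{-1+7p/8}$. So at most $K^{1-7p/8}$ balanced members extend $a$. In the same way, at most $K^{9p/8}$ extend a given assignment to the other variables.

It follows that at most $DK^{1-p/8}$ balanced members have a first part of rank at most $K^{3p/4}$. At most the same number have a second part of rank at most $K^{1-5p/4}$.

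For every member of $F$, the product of its two ranks is at most $K$, since replacing either part by a cheaper one of the same group sum gives a member of $F$. The remaining balanced members therefore have ranks at most $K^{5p/4}$ and $K^{1-3p/4}$. They are cells. ∎

Say that two cells differ at *scale* $\sigma$ if $\beta^\sigma\le|f(u)-f(u')|<\beta^{\sigma+1}$. Call a bucket *lucky* if:

- all carries for its cells are guessed correctly;
- distinct prefixes of equal depth among its strings have distinct fingerprints;
- whenever two of its cells differ at scale $\sigma$, we have $\ell(u,u')\in\{L-1-\sigma,\ L-2-\sigma\}$.

**Remark 2.** *Each bucket is lucky with probability at least $1-2^{-H}$.*

*Proof.* The buckets are fixed before $\xi$ and $P$ are drawn. A carry is guessed wrongly only if the two digits examined add up to $\beta-1$. The column's digit is uniform, so this has probability $1/\beta$.

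The difference of two distinct prefixes has at most $L$ prime factors in $[\beta,2\beta]$. Their fingerprints therefore agree with probability $O(LH/\beta)$.

Cells at scale $\sigma$ differ in a digit of weight at least $\beta^\sigma$. They differ in a digit of weight at least $\beta^{\sigma+2}$ only if the shift puts a multiple of $\beta^{\sigma+2}$ between them. This has probability at most $1/\beta$.

Summing over cells, pairs and depths gives $O(2^{2H}L^2H/\beta)\le2^{-H}$. ∎

**Proposition 2.** *In a lucky bucket:*

*(i) the index has $O(|R|H)$ records and can be built in expected time $O(|R|H^2)$;*

*(ii) the open intervals for $u$ form a path descending from $[0,L)$, and the intervals $I(u)$ determine all gaps in time linear in the size of the bucket;*

*(iii) if $u$ and $u'$ are in conflict, then $\ell(u,u')$ is in none of the current sets $Q(v)$ of their lines.*

*Proof.* (i) Consider a marked pair $(I,y)$ with $0\notin I$. Some two consecutive strings of $R$ extend $y$ and have common prefix length in $I$.

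If a recorded node is the only node of its depth extending $y$, it is a prefix of both these strings. Otherwise it is adjacent to another such node, and the two consecutive strings at their boundary have common prefix length in $I$.

So every record is found as follows. For each string of $R$, take the $O(H)$ dyadic intervals containing either 0 or its common prefix length with a neighbor, and record at most three prefixes for each. Each common prefix length, and each first or last string, is found by a binary search of $O(H)$ steps.

(ii) Let $\lambda(u)<L$ be the depth of the longest prefix of $u$ that is a node. By the definition of the index, $I$ is open exactly when $\lambda(u)\in I$ and the pair formed by $I$ and the prefix of $u$ at its start is marked. The interval $[0,L)$ has this property, and the property passes from an interval to its parent. So the open intervals form a path. In particular, a proposed value of $I(u)$ can be checked with three tests.

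If $|I(u)|=1$, all one-digit extensions of the node at depth $\lambda(u)$ are recorded. The position of $u$ follows from the position of its next digit among theirs. One radix sort, on keys of $O(H)$ bits, does this for all such cells in time $O(2^H)$.

If $|I(u)|>1$, a lookup at the midpoint identifies the half containing $\lambda(u)$. The prefix $y'$ of $u$ at the start of this half is recorded. The half is not open, so its pair with $y'$ is unmarked. Thus all strings of $R$ extending $y'$ agree through the end of this half, while $u$ does not agree with them that far. Hence $u$ lies just before the first of these strings or just after the last. One comparison decides which.

(iii) The two cells have the same key. Its interval $I'$ is open for both and belongs to none of the trees of their lines. So $I'$ meets none of their sets $Q(v)$, which do not change during a bucket.

The two strings agree up to the start of $I'$. If they agreed through its end, then $\lambda(u)=\lambda(u')$, since these numbers lie in $I'$. The same intervals would be open for both, contrary to $I(u)\ne I(u')$. Hence $\ell(u,u')\in I'$. ∎

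The next proposition is the reason that short sets $Q(v)$ suffice. Its bounds do not depend on the number of digits in the costs.

**Proposition 3.** *For any wide split, one can call all but $128K/w$ cells regular, and assign to each line a set of $O(D^2w^6)$ scales, so that any two regular cells differ at a scale assigned to one of their lines.*

*Proof.* We first cover the cells by rectangles. In each staircase, take the rows of ranks $2^i,\dots,2^{i+1}-1$ together with the columns that meet row $2^i$ in a cell.

For $i\ge1$, the area of this rectangle is at most twice the number of cells in rows $2^{i-1}+1,\dots,2^i$. For $i=0$ it is the number of cells in row 1. We obtain at most $Dw$ disjoint nonempty rectangles, of total area at most $2K$, and each line meets at most $w$ of them. A row–column pair in a rectangle will be called a *point*.

Put $k=\lceil Dw^3\rceil$. Choose $k-1$ independent uniform points from every rectangle, and let $Z$ be their total cost. Let $W$ be the set of all possible values of $f(u)+Z$, where $u$ ranges over all points. Then $|W|\le(2K)^{kDw}$, so $\log|W|\le2kDw^2$.

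For $z\in W$ and an integer $\sigma\ge0$, let $N_\sigma(z)$ count the members of $W$ at distance less than $\beta^\sigma/2$ from $z$. Define

$$\Gamma(z)=\{\sigma:\ N_{\sigma+2}(z)\ge2N_\sigma(z)\}.$$

The counts are nondecreasing in $\sigma$ and lie between 1 and $|W|$. Treating even and odd $\sigma$ separately gives

(3) $\quad|\Gamma(z)|\le2\log|W|\le4kDw^2.$

Suppose $z,z'\in W$ and $\beta^\sigma\le|z-z'|<\beta^{\sigma+1}$. The neighborhoods counted by $N_\sigma(z)$ and $N_\sigma(z')$ are disjoint. Both lie within distance less than $\beta^{\sigma+2}/2$ of each of $z$ and $z'$. The smaller count therefore at least doubles, and $\sigma\in\Gamma(z)\cup\Gamma(z')$.

Put $\pi_\sigma(u)=\Pr[\sigma\in\Gamma(f(u)+Z)]$. Adding the same $Z$ to two costs preserves their difference. Hence

(4) $\quad\pi_\sigma(u)+\pi_\sigma(u')\ge1$ whenever $u$ and $u'$ differ at scale $\sigma$.

We now show that, on each rectangle, $\pi_\sigma$ is nearly the sum of a function of the row and a function of the column. Fix a rectangle, let a dot denote averaging within it, and put

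$$\rho_\sigma(a,b)=\pi_\sigma(a,b)-\pi_\sigma(a,\cdot)-\pi_\sigma(\cdot,b)+\pi_\sigma(\cdot,\cdot).$$

Let $u$ be a uniform point of this rectangle, independent of $Z$. Together with the $k-1$ points of $Z$ from the same rectangle, it supplies independent uniform rows $a_1,\dots,a_k$ and columns $b_1,\dots,b_k$.

Let $\chi_\sigma$ be the indicator of the event $\sigma\in\Gamma(f(u)+Z)$. The total cost does not depend on how these rows and columns are paired. Therefore

$$E[\chi_\sigma\mid a_i,b_j]=\pi_\sigma(a_i,b_j)\qquad\text{for all }i,j.$$

The function $\rho_\sigma$ has mean zero in each argument. So the $k^2$ variables $\rho_\sigma(a_i,b_j)$ are pairwise orthogonal, and the inner product of each with $\chi_\sigma$ is $E\rho_\sigma^2$. Bessel's inequality gives $k^2E\rho_\sigma^2\le E\chi_\sigma$. Summing over $\sigma$ and using (3),

$$E\sum_\sigma\rho_\sigma^2\le4Dw^2/k\le4/w.$$

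Call a point regular if $|\rho_\sigma|<1/4$ there for every $\sigma$. By Markov's inequality, at most a fraction $64/w$ of each rectangle is irregular. This makes at most $128K/w$ points in all.

Assign $\sigma$ to a row $a$ if $\pi_\sigma(a,\cdot)\ge1/8$ in its rectangle. Assign it to a column $b$ if $\pi_\sigma(\cdot,b)\ge1/8$ in one of its rectangles. By (3), a line receives at most $32kDw^2$ scales from each rectangle, and so $O(D^2w^6)$ in all.

Finally, let two regular cells differ at scale $\sigma$. By (4), one of them, say $(a,b)$, has $\pi_\sigma(a,b)\ge1/2$. Then $\pi_\sigma(a,\cdot)+\pi_\sigma(\cdot,b)>1/4$, so $\sigma$ is assigned to $a$ or to $b$. ∎

The set $W$ is far too large to construct. The algorithm needs only the existence of the assigned scales, because instruction 7 discovers those that matter.

In instruction 5, each cell takes part in at most two conflicts. We allow three in what follows, for use in Section 5. A line then sees at most $3\Delta_v$ conflicts, so

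(5) $\quad|Q(v)|\le3\Delta_v/\tau_v\le3D^2w^7.$

**Proposition 4.** *The expected number of conflicts in the lucky buckets of a trial is $O(K/w)$.*

*Proof.* At most $384K/w$ conflicts involve an irregular cell. Consider the others.

Let $Q^*(v)$ consist of the depths $L-1-\sigma$ and $L-2-\sigma$ for the scales $\sigma$ assigned to $v$. By Proposition 3 and the definition of a lucky bucket, the value $\ell(u,u')$ of a conflict lies in $Q^*(v)$ for one of its lines $v$. Charge the conflict to that line. By Proposition 2(iii), the value is not in $Q(v)$, and $Q(v)$ does not change before the next draw at $v$.

One bucket adds at most $3\cdot2^{H+1}\le K^{1/4}$ conflicts. So at most $2\tau_v$ conflicts are pending at any draw. If $m$ of them are charged to $v$, the draw adds a new member of $Q^*(v)$ to $Q(v)$ with probability at least $m/(2\tau_v)$.

Such an addition can happen at most $|Q^*(v)|$ times. Fewer than $\tau_v$ conflicts remain pending at the end. The expected number charged to $v$ is therefore at most $2\tau_v(|Q^*(v)|+1)$.

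There are at most $2DK^{5/8}\le K^{2/3}$ lines, and $\sum_v\Delta_v\le2K$. Summing over the lines gives

$$O(D^2w^6)\big(2K/(D^2w^7)+K^{11/12}\big)=O(K/w).\qquad∎$$

**Remark 3.** *The smallest open member of $T(v)$ can be found in $O(1+\log(Dw)/\log r)$ rounds of at most $r$ tests each, using a search plan prepared in time polynomial in $|T(v)|$.*

*Proof.* In a binary tree with $m$ vertices, repeatedly detach a minimal subtree with at least $m/r$ vertices. This cuts at most $r$ edges. The pieces have at most $3m/r$ vertices each if $m>r$, and are single vertices otherwise.

Test the tops of the detached pieces. The open intervals form a path from the root. Its end therefore lies in the piece with the deepest open top, or in the root's piece if no tested top is open. Continue within that piece. By (5), $|T(v)|\le1+(H+1)|Q(v)|=(Dw)^{O(1)}$, which gives the bound. ∎

**Proposition 5.** *Apart from the rounds of Remark 3 and the sorting of gaps, a trial takes expected time $O(K)$. The whole basic method takes expected time $O(K\log(Dw))$.*

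*Proof.* The lines of a split are found by $2D$ applications of Eppstein's algorithm, followed by sorting. The cost is a polynomial in $sD$ plus $O(DwK^{1-3p/4})$. This is $O(K)$ because $K^p\ge2^{H/4}$ and $Dw\le2^h$. Listing the cells takes time $O(K)$.

The narrow split has at most $D2^{5H/16}\le2^{H/2}$ rows and at most $K2^{-H/2}$ selected cells. So instruction 2 takes time $O(K)$. Each range has at most $2^{H/2}$ cells from each row, and hence at most $2^H$ members, as the formation of buckets requires.

There are at most $K^{2/3}$ lines in the wide split. Preparing a line, and rebuilding its search plan after every change of $Q(v)$, takes total time polynomial in $sDw$ by (5). This is $O(K)$ over all lines.

In a lucky bucket of size $M$ we have $E|R|=O(M/H^2)$. Sorting $R$ and building the index therefore take expected time $O(M)$. A descent takes $O(H)$ steps. It occurs either at the first use of a key or at a conflict. Keys are marked pairs, so first uses cost $O(|R|H^2)$. Conflicts cost $O(K)$ in expectation over the trial, by Proposition 4.

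In an unlucky bucket every search still has bounded length, and the expected work is $O(w^2)$ per member. By Remark 2 this contributes $O(K)$ in expectation. The first assertion follows.

In the basic method, the rounds of Remark 3 cost $O(\log(Dw))$ per cell. The gap containing a given cell has expected size $O(H^2)$. By Jensen's inequality, sorting gaps costs $O(\log H)$ per cell in expectation. Each member of $F$ incurs these two costs in at most one trial.

Both splits have $pw\ge H/4$. By Proposition 1, a nonexceptional member is unbalanced in at least one of them with probability at most

(6) $\quad4\exp(-H/(768h)).$

For $H=2400h$ this is less than $1/2$. In each trial, at most $4DK2^{-H/32}\le K/w^2$ members are balanced in both splits without being cells of both. After $\lceil\log w\rceil$ independent trials, the expected number of members never taken is therefore $O(K/w)$. Sorting them costs $O(K)$, and the final merge costs $O(K\log w)$. ∎

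## 5. A Variation of the Algorithm

Suppose now that

(7) $\quad(2400h^2)^{60}\le w.$

Take $H=2400h^2$ and $r=\lfloor w^{1/8}\rfloor$, and make a single trial. The probability (6) is now $O(1/w^2)$, so again only $O(K/w)$ members are left over in expectation.

Depths, digits and fingerprints have $O(H)$ bits, which is far less than a word. We use this to speed up the two steps excluded from the first assertion of Proposition 5.

Call a bit string *short* if it has at most $\sqrt w$ bits. Any fixed function of a short argument, whose value fits in a word and is computable in time polynomial in $sDw$, can be tabulated in time $2^{\sqrt w}(sDw)^{O(1)}$. We may keep such a table for each line $v$, depending on its digits and on $Q(v)$, and rebuild it whenever $Q(v)$ changes. The total time is

$$K^{2/3}\,2^{\sqrt w}(sDw)^{O(1)}=O(K).$$

Thus a line can answer a short question in constant time, and a short collection of answers can be processed in constant time.

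**Remark 4.** *For a lucky bucket of size $M$, one round of Remark 3 can be carried out for all cells together in time $O(M)$.*

*Proof.* For each cell, the search plan supplies at most $r$ intervals, packed into a short string. Its row and column return their fingerprints and next digits at the endpoints of these intervals. A table converts the answers into at most $2r$ index keys, each tagged with its cell and position. This takes constant time per cell.

Pack these keys together with the keys of the index, which are packed once when the index is built. Since $H\le r$, there are $m=O(Mr)$ items. Each has $O(H)$ bits, and $\log m=O(H)$.

Sort the items by key with a bitonic network. Pass a flag from each index key to all equal keys by shifts of $1,2,4,\dots$ positions. Then sort back by tag. There are $O(H^2)$ stages. Each takes constant time per word, using shifts, masks and fieldwise subtraction, as in [1]. The time is

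$$O\big(H^2(1+MrH/w)\big)=O(M).$$

Each cell now extracts its flags, and one table lookup gives the outcome of its round. ∎

After these rounds, the rest of instruction 5 is performed one cell at a time, as before.

**Remark 5.** *In a lucky bucket, a gap of $g\le H^3$ cells can be processed in time $O(g(1+\log D/\log w))$. The result is either its sorted order or a pair of its cells whose common prefix length is in none of the sets $Q(v)$ of their lines.*

*Proof.* For every pair of cells keep an interval, initially $[0,L)$, that contains their common prefix length.

In one round, send all these intervals to each of the at most $2g$ lines. For each interval, line $v$ returns $r$ evenly ranked members of $Q(v)$ in that interval, or all of them if there are fewer. For each returned depth $d$, all the lines then supply their fingerprints and next digits at depths $d$ and $d+1$.

These data tell, for every pair, whether its common prefix length is less than, equal to, or greater than $d$. Its interval therefore shrinks either to a single depth or to an interval that retains at most a fraction $1/r$ of the members it had from each $Q(v)$.

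Everything exchanged in a round has $O(g^4rH)=O(H^{13}r)$ bits, and is short by (7). So a round takes time $O(g)$. By (5), after $O(1+\log D/\log w)$ rounds each interval is a single depth or meets none of the sets $Q(v)$.

If some interval is not a single depth, return its pair. Otherwise one more exchange fetches, for every pair, the two digits at which the strings first differ. A table then gives the sorted order. ∎

When Remark 5 returns a pair, compute its common prefix length by binary search, record one conflict, and sort the gap by comparisons. Gaps with more than $H^3$ cells are also sorted by comparisons.

**Proposition 6.** *Under (7), the variation takes expected time $O(K(1+\log D/\log w))$.*

*Proof.* Each cell is now in at most three conflicts, and the new conflicts have the property in Proposition 2(iii). So (5) and Proposition 4 remain valid. A new conflict costs $O(H^3\log H)=O(w)$, and all of them together cost $O(K)$ in expectation.

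A given cell lies in a gap of more than $H^3$ cells with probability at most $2e^{-H/2}$. It then costs $O(H)$ to sort, so such gaps contribute $O(K)$.

The rest follows from the first assertion of Proposition 5 and from Remarks 3–5. The final merge involves only two lists. ∎

## 6. Applying the Method to Problems (1) and (2)

*Proof of the Theorem.* If $K$ is below the fixed power of $sD$ assumed in Section 3, run Eppstein's algorithm on the integer costs and sort. This takes time polynomial in $sD$.

Otherwise use the variation when (7) holds, and the basic method when it does not. In the latter case

$$\log w=O(\log h)=O(\log\log(sD)+\log\log w),$$

so $\log w=O(\log\log(sD))$. Proposition 5 then gives $O(K(\log\log s+\log D))$. The bound of Proposition 6 is no larger. This proves the first assertion.

Suppose $w\ge(\log sD)^C$. Then $w\ge2^C$ and $h\le w^{1/C}+2\log w+1$. For sufficiently large $C$, both (7) and the assumption of Section 3 hold. Proposition 6 gives the second assertion. ∎

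*Proof of the Corollary.* Each of the first $K$ terms of (2) has every $x_j<KD$. Otherwise, subtracting $D$ from $x_j$ repeatedly would give $K$ cheaper feasible vectors.

Replace each $x_j$ by its binary digits, the most significant first. This gives an instance of (1) with $s=O(n\log(2KD))$ and the same first $K$ terms, including their order in ties.

Here $\log(sD)=O(\log(nD)+\log\log(4K))$. So for large $C'$, the condition $K\ge2^{(\log nD)^{C'}}$ implies the corresponding condition of the Theorem. When this condition fails, $s\le n(\log nD)^{O(1)}$, and the first bound of the Theorem has the required form. ∎

To solve either problem under further constraints, run the method for $K=1,2,4,\dots$ and test each new term. The runs agree with one another because the order is unique. If the first acceptable vector is the $K$th term, exactly $K$ tests are made. The time spent generating terms obeys the bounds above with a larger $C$. The cost of the tests, including any writing out of vectors, is additional.

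Glover also considers sets of variables of which at most one may be positive. When the sets are disjoint and the variables are bounded, each set becomes a single variable of (1), and no test is needed for that restriction.

## 7. Concluding Remarks

For separable costs without a group constraint, listing the $K$ best solutions in order takes asymptotically no more expected time than finding them, once $K$ passes a quasipolynomial threshold. Beyond a polynomial threshold, the logarithmic overhead of the least cost rule is already reduced to a double logarithm.

The result has several limits. We have not proved linear time between the two thresholds, and we obtain no improvement below the first. The bounds concern total expected time and do not bound the delay between consecutive terms. The constants are much too large for practical use. Our sequence is also the full one. Glover's contracted sequence, from which dominated solutions are removed, need not form the staircases on which Proposition 3 depends.

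The dependence on $D$ comes from that proposition, since its random sum $Z$ draws from all $D$ staircases. It remains open whether the $K$ shortest paths of an arbitrary acyclic graph can be listed in order in time $O(K)$ plus a polynomial in the size of the graph.
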